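# A Short Derivation of the Double Asymptotic Moments of Error Estimators for Linear Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the double asymptotic limits found by Zollanvari, Braga-Neto, and Dougherty for the first, second, and cross-moments of the actual, resubstitution, and leave-one-out errors of linear discriminant analysis. The model is Gaussian with a common known covariance matrix, and the class sample sizes may differ. Adding one auxiliary normal variable to the projected training residuals makes them exactly independent. Within each class, either estimator is then a binomial proportion up to a vanishing error, and all of the moment limits follow together. No separate second-order analysis is needed.

**Index Terms**

Linear discriminant analysis, Error estimation, Resubstitution, Leave-one-out, Double asymptotics, Random substitution

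## I. INTRODUCTION

Linear discriminant analysis (LDA) goes back to Fisher [1] and, in the form used here, to Anderson [2]. The error of the designed classifier depends on unknown population parameters, so it is commonly estimated from the training data by resubstitution [3] or leave-one-out [4]. Judging these estimators requires their first two moments and their cross-moments with the actual error. The obstacle is dependence: the decisions made at different training points involve the same sample.

Raudys [5], [6] and Deev [7] obtained first moments in the regime where dimension and sample size grow proportionally. For a known covariance matrix, Zollanvari, Braga-Neto, and Dougherty [8] gave the limits of all first, second, and cross-moments, and hence of the bias, variance, and root-mean-square (RMS) error. Their result is stated in six theorems, divided according to the type of error and the order of the moment.

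Here we prove all six with one argument. Project the residuals of a class onto the discriminant direction, and add the same small independent normal variable to each projection. The results are independent standard normals. Under either estimator, a training point counts as an error precisely when its normal variable falls below a threshold, and that threshold is asymptotically constant. The problem thus reduces to the law of large numbers for coin tosses.

Section II defines the classifier and the estimators. Section III reduces the performance criteria to convergence in probability. Section IV reviews earlier work, states the theorem, and compares the proofs. Section V gives the limiting bias, variance, and RMS, and Section VI concludes. Appendix A contains the whole proof, and Appendix B recovers the auxiliary statements of [8].

## II. THE LDA CLASSIFIER AND ITS ERROR ESTIMATORS

Let $\mathbf x_1,\dots,\mathbf x_{n_0}$ be drawn from $\Pi_0=N(\mu_0,\Sigma)$ and $\mathbf x_{n_0+1},\dots,\mathbf x_{n_0+n_1}$ from $\Pi_1=N(\mu_1,\Sigma)$, all independently in $\mathbb R^p$. We assume that $n_0,n_1\ge2$ and that $\Sigma$ is known and positive definite. Write $\bar{\mathbf x}_0,\bar{\mathbf x}_1$ for the sample means and $\|\mathbf v\|^2=\mathbf v^T\Sigma^{-1}\mathbf v$. Anderson's statistic is

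$$
W(\mathbf x)=\Big(\mathbf x-\frac{\bar{\mathbf x}_0+\bar{\mathbf x}_1}{2}\Big)^T\Sigma^{-1}(\bar{\mathbf x}_0-\bar{\mathbf x}_1)
=\frac{\|\mathbf x-\bar{\mathbf x}_1\|^2-\|\mathbf x-\bar{\mathbf x}_0\|^2}{2}. \tag{1}
$$

The classifier chooses class 0 when $W(\mathbf x)>0$ and class 1 otherwise, so it picks the nearer sample mean. For an independent test point $\mathbf x$, its actual errors in the two classes are

$$
\epsilon_0=P(W(\mathbf x)\le0\mid \mathbf x\in\Pi_0,\bar{\mathbf x}_0,\bar{\mathbf x}_1),\qquad
\epsilon_1=P(W(\mathbf x)>0\mid \mathbf x\in\Pi_1,\bar{\mathbf x}_0,\bar{\mathbf x}_1).
$$

Let $W^{(j)}$ be the statistic designed without $\mathbf x_j$. The resubstitution and leave-one-out estimators for class 0 are

$$
\hat\epsilon_0^r=\frac1{n_0}\sum_{j=1}^{n_0}I_{\{W(\mathbf x_j)\le0\}},\qquad
\hat\epsilon_0^l=\frac1{n_0}\sum_{j=1}^{n_0}I_{\{W^{(j)}(\mathbf x_j)\le0\}}.
$$

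The estimators $\hat\epsilon_1^r,\hat\epsilon_1^l$ are the corresponding averages over class 1, with "$>0$" in place of "$\le0$". With prior probabilities $\alpha_i$ and sample fractions $\hat\alpha_i=n_i/(n_0+n_1)$, the overall errors are

$$
\epsilon=\alpha_0\epsilon_0+\alpha_1\epsilon_1,\qquad
\hat\epsilon^r=\hat\alpha_0\hat\epsilon_0^r+\hat\alpha_1\hat\epsilon_1^r,\qquad
\hat\epsilon^l=\hat\alpha_0\hat\epsilon_0^l+\hat\alpha_1\hat\epsilon_1^l. \tag{2}
$$

## III. PERFORMANCE CRITERIA FOR ERROR ESTIMATION

An estimator $\hat\epsilon$ is assessed through

$$
\mathrm{Bias}[\hat\epsilon]=E[\hat\epsilon-\epsilon],\qquad
\mathrm{Var}_d[\hat\epsilon]=\mathrm{Var}(\hat\epsilon-\epsilon),\qquad
\mathrm{RMS}[\hat\epsilon]=\sqrt{E[(\hat\epsilon-\epsilon)^2]}.
$$

Since errors lie in $[0,1]$, the moments involved need not be treated one at a time. For random variables $U,V$ and constants $u,v$, all in $[0,1]$, and any $\eta>0$,

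$$
E|U-u|\le\eta+P(|U-u|>\eta),\qquad |UV-uv|\le|U-u|+|V-v|. \tag{3}
$$

Thus, if several errors converge in probability to constants, any product of them converges in $L^1$ to the product of those constants.

## IV. DOUBLE ASYMPTOTIC ANALYSIS

Consider a sequence of problems indexed by $p\to\infty$, with arbitrary means and covariance matrices subject to the Raudys-Kolmogorov conditions

$$
p/n_0\to\lambda_0,\qquad p/n_1\to\lambda_1,\qquad \|\mu_0-\mu_1\|\to\delta, \tag{4}
$$

where the three limits are finite. In the notation of [8], put

$$
D=\delta^2+\lambda_0+\lambda_1,\qquad G=\frac D2,\qquad
G_0=\frac{\delta^2+\lambda_1-\lambda_0}{2},\qquad
G_1=-\frac{\delta^2+\lambda_0-\lambda_1}{2}.
$$

We assume $D>0$, without which the limiting formulas are undefined. Convergence in probability is denoted by $\xrightarrow{P}$, and the standard normal distribution function by $\Phi$.

### A. Previous Work

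The only derivation of the full set of limits that we know of is the one in [8]. It conditions on the sample means and obtains the second moment of resubstitution from the joint law of two discriminant scores. Schervish [9] had also worked with pairs of observations in his expansions for the apparent classification rate. Zollanvari and Dougherty [10] later carried the method of [8] over to a Bayesian error estimator.

For the actual error alone, it is standard to take limits of a few lengths and inner products; see, for example, [11] for a closely related classifier. Step 1 of our proof follows that practice, and uses the concentration of high-dimensional lengths emphasized in [12]. Leave-one-out can also be approached through stability inequalities [13], [14], which require a separate stability estimate for the rule at hand. Nakagawa [15] studies cross-validation of misclassification probabilities when both dimension and sample sizes are large.

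We borrow two further devices. Restoring an independent normal sample from residuals, by supplying a fresh mean, is an instance of Durbin's random substitution for constructing exact tests [16]. Expressing a deleted sample mean through the full one is a classical shortcut for computing leave-one-out [4], [17]. Our contribution is to combine them into a single proof for both estimators.

### B. Actual and Estimated Errors

Define

$$
e_0=\Phi\Big(\frac{-G_0}{\sqrt D}\Big),\qquad
e_1=\Phi\Big(\frac{G_1}{\sqrt D}\Big),\qquad
e^r=\Phi\Big(\frac{-G}{\sqrt D}\Big). \tag{5}
$$

If $\lambda_0+\lambda_1>0$, the fractions $\hat\alpha_0,\hat\alpha_1$ tend to $\beta_0=\lambda_1/(\lambda_0+\lambda_1)$ and $\beta_1=\lambda_0/(\lambda_0+\lambda_1)$. If $\lambda_0=\lambda_1=0$, then $e_0=e_1$, so the weights are immaterial and we set $\beta_0=\beta_1=1/2$.

*Theorem 1:* Under (4), for $i=0,1$,

$$
\epsilon_i\xrightarrow{P}e_i,\qquad
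\hat\epsilon_i^r\xrightarrow{P}e^r,\qquad
\hat\epsilon_i^l\xrightarrow{P}e_i, \tag{6}
$$

so that

$$
\epsilon\xrightarrow{P}e:=\alpha_0e_0+\alpha_1e_1,\qquad
\hat\epsilon^r\xrightarrow{P}e^r,\qquad
\hat\epsilon^l\xrightarrow{P}e^l:=\beta_0e_0+\beta_1e_1. \tag{7}
$$

Every finite product of these nine variables, with repetitions allowed, converges in $L^1$ to the product of their limits. In particular,

$$
\begin{aligned}
E[\epsilon]&\to e, & E[\epsilon^2]&\to e^2,\\
E[\hat\epsilon^r]&\to e^r, & E[(\hat\epsilon^r)^2]&\to(e^r)^2, & E[\epsilon\hat\epsilon^r]&\to e\,e^r,\\
E[\hat\epsilon^l]&\to e^l, & E[(\hat\epsilon^l)^2]&\to(e^l)^2, & E[\epsilon\hat\epsilon^l]&\to e\,e^l.
\end{aligned}
$$

*Proof:* See Appendix A. ∎

### C. Comparison with the Earlier Proof

Theorem 1, together with the consequences noted in Appendix B, contains Theorems 1–6 of [8]. One misprint must be corrected. In the manuscript version, whose numbering we follow, the last expression in (86) should be $(e^l)^2=(\lambda_1e_0+\lambda_0e_1)^2/(\lambda_0+\lambda_1)^2$. As printed, it can exceed 1.

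Table I shows which parts of the earlier argument are replaced.

**TABLE I. Ingredients of the two proofs**

| Quantity | Proof in [8] | Present proof |
|---|---|---|
| Actual error | Variances of products of noncentral Gaussians and of a noncentral chi-square | Law of large numbers for a squared length |
| Resubstitution | Separate proofs for one and two training points, the latter with bivariate normal probabilities | Comparison with a binomial proportion |
| Leave-one-out | Convergence in probability asserted from an identity of expectations | The same comparison, with one scalar changed |

The last row also fills a gap. The identity $E[\hat\epsilon^l_{0,n_0}]=E[\epsilon_{0,n_0-1}]$ used in [8, (84)] determines the limiting mean of leave-one-out. It does not imply the concentration needed for the second moment, which is proved here.

The finite-sample moment approximations in [8] are built from normal distribution functions whose arguments tend to those in (5) and whose correlation parameters tend to zero. Their asymptotic exactness therefore follows from Theorem 1 by continuity. Their small-sample accuracy, which [8] examines by simulation, is outside our scope.

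## V. LIMITING PERFORMANCE OF THE ERROR ESTIMATORS

By Theorem 1, both deviation variances tend to zero, and

$$
\mathrm{Bias}[\hat\epsilon^r]\to e^r-e,\qquad
\mathrm{Bias}[\hat\epsilon^l]\to(\beta_0-\alpha_0)(e_0-e_1).
$$

Each RMS tends to the absolute value of the corresponding limiting bias. These limits are easiest to read after rewriting (5) as

$$
e^r=\Phi\Big(-\frac{\sqrt D}{2}\Big),\qquad
e_i=\Phi\Big(-\frac{\sqrt D}{2}+\frac{\lambda_i}{\sqrt D}\Big).
$$

Resubstitution is therefore strictly optimistic in the limit when $\lambda_0,\lambda_1>0$. Leave-one-out is always consistent within each class. Its overall RMS tends to zero exactly when $\lambda_0=\lambda_1$ or the limiting sample fractions equal the priors. This proviso is needed in [8, Sec. VI], and it reflects the known bias of cross-validation under separate sampling [18].

## VI. CONCLUSION

Along the discriminant direction, the training residuals of a class are dependent only because they have been centered. Undoing the centering turns both error counts into binomial counts, up to a negligible fraction of the sample. This yields the double asymptotic moments of every order for both estimators at once.

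## APPENDIX A
## PROOF OF THEOREM 1

Multiplying all observations by $\Sigma^{-1/2}$ changes none of the errors, so we take $\Sigma=\mathbf I_p$. We first prove (6) for class 0. Write

$$
\mathbf d=\bar{\mathbf x}_0-\bar{\mathbf x}_1,\qquad
\mathbf r_j=\mathbf x_j-\bar{\mathbf x}_0\quad(1\le j\le n_0),
$$

and note that $\mathbf d\ne0$ almost surely.

*Step 1: Lengths and the actual error.* Let $\mathbf g\sim N(0,\mathbf I_p)$, and let $\mathbf a,\sigma$ be deterministic with $\|\mathbf a\|^2\to A<\infty$ and $p\sigma^2\to B<\infty$. Then

$$
\|\mathbf a+\sigma\mathbf g\|^2
=\|\mathbf a\|^2+2\sigma\mathbf a^T\mathbf g+p\sigma^2\,\frac{\|\mathbf g\|^2}{p}
\xrightarrow{P}A+B.
$$

Indeed, the middle term has mean zero and variance $4\sigma^2\|\mathbf a\|^2\to0$, while $\|\mathbf g\|^2/p\xrightarrow{P}1$ by the law of large numbers. Taking $\sigma^2=1/n_0+1/n_1$, $1/n_1$, $1/n_0$, and $(n_0-1)/n_0^2$ in turn gives

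$$
\|\mathbf d\|^2\xrightarrow{P}D,\qquad
\|\mu_0-\bar{\mathbf x}_1\|^2\xrightarrow{P}\delta^2+\lambda_1,\qquad
\|\mu_0-\bar{\mathbf x}_0\|^2\xrightarrow{P}\lambda_0,\qquad
\frac{\|\mathbf r_1\|^2}{n_0}\xrightarrow{P}\lambda_0. \tag{8}
$$

By (1) and (8), $W(\mu_0)\xrightarrow{P}G_0$. Given the training data, a test point from $\Pi_0$ has $W(\mathbf x)\sim N(W(\mu_0),\|\mathbf d\|^2)$. Hence $\epsilon_0=\Phi(-W(\mu_0)/\|\mathbf d\|)\xrightarrow{P}e_0$.

*Step 2: Restoring independence.* Take $\xi\sim N(0,1/n_0)$ independent of the data, and set

$$
Z_j=\frac{\mathbf d^T\mathbf r_j}{\|\mathbf d\|}+\xi,\qquad 1\le j\le n_0.
$$

The residuals are jointly Gaussian with the two sample means and uncorrelated with them, hence independent of them. Also, $\mathrm{Cov}(\mathbf r_j,\mathbf r_k)=(I_{\{j=k\}}-1/n_0)\mathbf I_p$. Given the sample means, the $Z_j$ are therefore jointly Gaussian with mean zero and covariances

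$$
\Big(I_{\{j=k\}}-\frac1{n_0}\Big)+\frac1{n_0}=I_{\{j=k\}}.
$$

This law does not depend on the sample means, so $Z_1,\dots,Z_{n_0}$ are independent standard normal variables.

*Step 3: Counting errors.* Deleting $\mathbf x_j$ moves its class mean to $\bar{\mathbf x}_0-\mathbf r_j/(n_0-1)$. The displacement of $\mathbf x_j$ from the class-0 mean used to classify it is thus $t\mathbf r_j$, where

$$
t=1\ \text{ for resubstitution},\qquad t=\frac{n_0}{n_0-1}\ \text{ for leave-one-out}.
$$

Its displacement from $\bar{\mathbf x}_1$ is $\mathbf r_j+\mathbf d$. By (1), the point counts as an error exactly when $\|\mathbf r_j+\mathbf d\|^2\le t^2\|\mathbf r_j\|^2$, that is, when

$$
Z_j\le T_j:=\xi+\frac{(t^2-1)\|\mathbf r_j\|^2-\|\mathbf d\|^2}{2\|\mathbf d\|}. \tag{9}
$$

Now $\xi\xrightarrow{P}0$, and $n_0(t^2-1)$ equals 0 for resubstitution and tends to 2 for leave-one-out. By (8), $T_1\xrightarrow{P}\tau$, where, respectively,

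$$
\tau=\frac{-D}{2\sqrt D}=\frac{-G}{\sqrt D}
\qquad\text{or}\qquad
\tau=\frac{2\lambda_0-D}{2\sqrt D}=\frac{-G_0}{\sqrt D}.
$$

Compare the estimator $\hat\epsilon_0=n_0^{-1}\sum_jI_{\{Z_j\le T_j\}}$ with $F=n_0^{-1}\sum_jI_{\{Z_j\le\tau\}}$. By Step 2, $F$ is a binomial proportion with mean $\Phi(\tau)$ and variance at most $1/(4n_0)$. For any $\eta>0$, the $j$th terms of the two sums agree unless $|T_j-\tau|>\eta$ or $|Z_j-\tau|\le\eta$. The latter event has probability at most $\eta$, since the standard normal density is below $1/2$. As the $T_j$ are identically distributed,

$$
E|\hat\epsilon_0-\Phi(\tau)|\le P(|T_1-\tau|>\eta)+\eta+\frac1{2\sqrt{n_0}}. \tag{10}
$$

Letting $p\to\infty$ and then $\eta\to0$ proves (6) for both estimators in class 0.

For class 1, interchange the labels. This replaces $G_0$ by $-G_1$ and makes the error inequalities strict, which affects neither Step 1 nor (10). Finally, (7) follows from (2), and the assertion about products follows from (3). ∎

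## APPENDIX B
## THE AUXILIARY QUANTITIES OF [8]

The theorems of [8] also give limits for some intermediate quantities. Our proof does not need them, but they follow from it directly.

Let $M=(\bar{\mathbf x}_0,\bar{\mathbf x}_1)$. Given $M$, let $\epsilon_i^r$ be the probability that $W$ misclassifies a specified training point of class $i$. Let $\epsilon_{ik}^r$ be the corresponding probability for two specified distinct points of classes $i$ and $k$. Symmetry within each class gives

$$
\epsilon_i^r=E[\hat\epsilon_i^r\mid M],\qquad
\big|\epsilon_{ik}^r-E[\hat\epsilon_i^r\hat\epsilon_k^r\mid M]\big|\le\frac1{n_i},
$$

where the discrepancy comes only from the diagonal terms when $i=k$. Conditional expectation is a contraction in $L^1$, so Theorem 1 gives $\epsilon_i^r\to e^r$ and $\epsilon_{ik}^r\to(e^r)^2$ in $L^1$. By (3), also $\epsilon_i\epsilon_k^r\to e_ie^r$ in $L^1$.

The constants $G_0,G_1,G,D$ are further described in [8] as limits of expected conditional moments of $W$. Use the notation of Appendix A and condition on $M$. A class-0 test score has mean $W(\mu_0)$ and variance $\|\mathbf d\|^2$. The training scores $W(\mathbf x_j)=\|\mathbf d\|^2/2+\mathbf d^T\mathbf r_j$ have mean $\|\mathbf d\|^2/2$, variance $(1-1/n_0)\|\mathbf d\|^2$, and pairwise covariance $-\|\mathbf d\|^2/n_0$.

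Since $E\|\mathbf a+\sigma\mathbf g\|^2=\|\mathbf a\|^2+p\sigma^2$, the expectations of these five quantities tend to $G_0$, $D$, $G$, $D$, and $0$. Interchanging the labels gives $G_1$, $D$, $-G$, $D$, and $0$ for class 1.
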